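# The curse of parametric complexity for scattering neural operators: one incident wave versus all

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a neural operator must be to approximate the map from a refractive index to its far-field pattern, in terms of the wavenumber $k$ and the contrast bound $Q$. The media lie in the unit ball of $\mathbb R^3$, and $Q\lesssim k^{-4/5}$. For one incident plane wave and any fixed accuracy $\epsilon\le1$, the optimal number of parameters is $\exp(\Theta(k^2Q^2))$, up to powers of $k$. Consequently, polynomial size is possible if and only if $Q=O(\sqrt{\log k}/k)$. The lower bound holds on smooth media, for arbitrary depth, weights and continuous activation, although a constant output already has error $1.8$. In contrast, the far-field patterns of all incident plane waves can be approximated together, in mean square, with polynomial size and logarithmic depth whenever $Q=o(k^{-4/5})$. This holds uniformly over all bounded media of contrast $Q$, including the resonant ones.

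## 1 Introduction

Iterative methods for inverse scattering evaluate the forward map $q\mapsto u_q^\infty$ many times, and one would like to replace it by a neural operator of moderate size. Furuya and Wang [8] constructed neural operators of bounded width and depth $O(\log\epsilon^{-1})$ that approximate this map to accuracy $\epsilon$ on the whole set $|q|\le Q$. They assume that the Lippmann–Schwinger iteration contracts, through a condition which in three dimensions reads $Q\lesssim k^{-2}$. Multiple scattering, however, only becomes significant at $Q\sim k^{-1}$.

This paper asks how far the contrast can be raised before the curse of parametric complexity appears. The answer is different for the two maps that occur in [8]: the pattern of one incident wave, used in their approximation theorem, and the patterns of all incident waves, used in their inversion scheme.

### 1.1 Related works

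Upper bounds for the Dirichlet-to-Neumann map, also based on a contraction, are proved in [13]. Neural operators built on the inverse Born series are studied in [23]. Wavenumber-explicit network approximations of the field scattered by a given obstacle appear in [11].

Lower bounds for operator learning were established by Lanthaler [16] and Lanthaler and Stuart [17]. They exhibit hard operators within a smoothness class and do not decide whether a given PDE operator is hard. Schaeffer [22] proves algebraic lower bounds for families of semilinear equations. For wave problems, large surrogate errors on resonant media have been observed numerically [3, 4].

Exponential resolvent bounds for bounded potentials follow from Carleman estimates [12, 24], and long-lived resonances have been studied as a design problem [21]. Lafontaine, Spence and Wunsch [15] show that trapping has a weak effect at most frequencies. Our positive result concerns a fixed frequency and most incident directions.

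### 1.2 Our results and contributions

Theorem 4.1 shows that, for one incident wave, the optimal size lies between $k^{-C}e^{ck^2Q^2}$ and $(k/\epsilon)^Ce^{Ck^2Q^2}$ for every $\epsilon\le1$. The main point is that the lower bound holds at an accuracy independent of $k$. Theorem 4.2 shows that, for all incident waves, size $k^C$ suffices whenever $\epsilon^2\gtrsim k^4Q^5$. For example, at $Q=k^{-5/6}$ and any fixed accuracy $\epsilon\le 1$, one wave requires $\exp(ck^{1/3})$ parameters, while all waves together require polynomially many.

Both theorems rest on Theorem 2.1: every weak medium scatters like its local average, apart from a small proportion of the roughly $k^2$ scattering channels. For the lower bound, a narrow resonance is not enough, since one channel contributes only $O(1/k)$ to the pattern of a typical plane wave. We use Theorem 2.1 to couple a trapped mode to a prescribed plane wave. We then switch this resonance with smooth microstructures that a small neural operator cannot tell apart.

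Several tools come from elsewhere. The trapped mode is a construction of Meshkov type [19]; real-valued examples for the Landis problem are due to Frank and Ivanisvili [7]. That one resonance can reverse the phase in a channel is familiar from coupled-mode theory [6], and effective potentials of oscillatory media are studied in [5]. The function space in Theorem 2.1 is inspired by [10]. Lemma 3.1 adapts the cut-and-paste argument of communication complexity [1, 25].

Our results concern worst-case approximation in dimension three and do not address training. We do not claim that the exponent $4/5$ is optimal, so the threshold for all incident waves remains open.

Section 2 contains the scattering estimates, and Section 3 defines the neural operators. The main theorems are stated and proved in Section 4. Section 5 discusses the inverse problem.

## 2 Scattering problem

Let $B_r=\{|x|<r\}\subset\mathbb R^3$, $D=B_1$ and $\mathbb S=\partial B_1$. We write $\|\cdot\|_E$ for the norm of $L^2(E)$ and omit $E$ when it is clear. For $0<Q\le1/2$, set
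$$L^\infty_Q=\{q\in L^\infty(\mathbb R^3;\mathbb C):\ q=0\text{ outside }D,\ \operatorname{Im}q\ge0,\ |q|\le Q\}.$$
Constants $c,C,k_0$ may depend on a fixed smoothness index $s$, but never on $k,Q,\epsilon$ or the neural operator. Throughout, we impose

**Assumption 2.1.** *We have $k\ge k_0$ and $k^{-1}\le Q\le c_*k^{-4/5}$, where $c_*>0$ is a small constant.*

### 2.1 The scattered solution and the far-field pattern

Put $P_q=-\Delta-k^2(1+q)$. For compactly supported $f$, let $w=R_qf$ be the radiating solution of $P_qw=f$, so that $w=r^{-1}e^{ikr}(w^\infty(\hat x)+O(r^{-1}))$. Let $u_q(\cdot,\theta)$ be the total field for the incident wave $e^{ik\theta\cdot x}$, and $u^\infty_q(\hat x,\theta)$ the far-field pattern of its scattered part. Fix $\theta_0\in\mathbb S$. The two forward maps are
$$F(q)=u_q^\infty(\cdot,\theta_0)\in L^2(\mathbb S),\qquad F_{\rm all}(q)=u^\infty_q\in L^2(\mathbb S\times\mathbb S).$$
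For $g\in L^2(\mathbb S)$, let
$$U_qg=\int_{\mathbb S}u_q(\cdot,\theta)g(\theta)\,d\theta,\qquad \mathcal F_qg=\int_{\mathbb S}u^\infty_q(\cdot,\theta)g(\theta)\,d\theta.$$

We use the following standard facts [2]. The operator $R_q$ is symmetric for the bilinear pairing, and $I+\frac{ik}{2\pi}\mathcal F_q$ is a contraction. With $w=R_qf$,
$$w^\infty(\hat x)=\frac1{4\pi}\int u_q(y,-\hat x)f(y)\,dy,\qquad u_q^\infty(\hat x,\theta)=u_q^\infty(-\theta,-\hat x),\tag{1}$$
$$k\|w^\infty\|^2+k^2\int\operatorname{Im}q\,|w|^2=\operatorname{Im}\int w\bar f,\tag{2}$$
$$k\|u_q^\infty(\cdot,\theta)\|^2+k^2\int\operatorname{Im}q\,|u_q(\cdot,\theta)|^2=4\pi\operatorname{Im}u_q^\infty(\theta,\theta).\tag{3}$$
For smooth $g$, stationary phase gives the differentiable expansion
$$U_0g=\frac{2\pi}{ikr}\big(e^{ikr}g(\hat x)-e^{-ikr}g(-\hat x)\big)+O(r^{-2}).\tag{4}$$
We also use the interior estimate $\|\nabla u\|_{E'}\le C(k\|u\|_E+k^{-1}\|P_qu\|_E)$ for $E'\Subset E$.

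### 2.2 Two resolvent estimates

**Proposition 2.1.** *For $q\in L^\infty_Q$ and $f\in L^2(D)$, we have $\|R_qf\|_D\le Ck^2e^{200k^2Q^2}\|f\|$.*

*Proof.* Let $\tau=2k^2Q^2$ and $\Phi=\tau|x|^2/2$. The symmetric and antisymmetric parts of $e^\Phi(\Delta+k^2)e^{-\Phi}$ are $S=\Delta+k^2+\tau^2|x|^2$ and $A=-\tau(2x\cdot\nabla+3)$. Their commutator is $[S,A]=4\tau(k^2+2\tau^2|x|^2-S)$. For compactly supported $h\in H^2$, therefore,
$$\|(S+A)h\|^2\ge\|Sh\|^2-4\tau\|Sh\|\|h\|+4\tau k^2\|h\|^2\ge4\tau(k^2-\tau)\|h\|^2\ge(2k^2Q)^2\|h\|^2.$$
Absorbing $k^2q$ gives $\|e^\Phi h\|\le\|e^\Phi P_qh\|$. Apply this to $w=R_qf$, cut off between $B_9$ and $B_{10}$:
$$\|w\|_{B_9}\le Cke^{50\tau}\big(\|f\|+\|w\|_{B_{11}\setminus B_8}\big).\tag{5}$$

For $r>1$, each spherical harmonic coefficient $y(r)$ of $rw$ solves $y''=(\mu r^{-2}-k^2)y$, where $\mu=\ell(\ell+1)$. Let $a$ be the corresponding coefficient of $w^\infty$.

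The quantity $|y'|^2+(k^2-\mu r^{-2})|y|^2$ increases to $2k^2|a|^2$. If $\mu\le32k^2$, it follows that $|y|\le2|a|$ for $r\ge8$.

If $\mu>32k^2$, then $(|y|^2)''\ge k^2|y|^2$ on $[1,4]$. Moreover, $|y|^2$ is nonincreasing, since the explicit formula for spherical Hankel functions makes it a polynomial in $r^{-2}$ with nonnegative coefficients. Hence $|y(3)|^2\cosh k\le|y(2)|^2\le\int_1^2|y|^2$.

Summing over the modes,
$$\|w\|_{B_{11}\setminus B_8}\le C\|w^\infty\|+Ce^{-k/2}\|w\|_{B_2}.$$
Since $\tau=o(k)$, the last term can be absorbed in (5). By (2), $\|w^\infty\|^2\le\|f\|\|w\|_D$, and the result follows. □

**Proposition 2.2.** *There is $c_0>0$ such that, if $\tilde q\in L^\infty_Q$ is Lipschitz on $\mathbb R^3$ and $|\tilde q|+|\nabla\tilde q|\le c_0$, then*
$$\|R_{\tilde q}f\|_{B_4}\le Ck^{-1}\|f\|,\qquad\|U_{\tilde q}g\|_{B_4}\le Ck^{-1}\|g\|\qquad(f\in L^2(B_4),\ g\in L^2(\mathbb S)).$$

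*Proof.* Write $\tilde q=a+ib$ and $w=R_{\tilde q}f$, and take all norms over $B_4$. The Morawetz–Ludwig inequality for radiating solutions ([20]; see also [9]) states that
$$\|\nabla w\|^2+k^2\|w\|^2\le2\operatorname{Re}\int(f+k^2\tilde qw)\,\overline{(x\cdot\nabla w+w-4ikw)}.$$
The contribution of $a$ is $-k^2\int(a+x\cdot\nabla a)|w|^2\le c_0k^2\|w\|^2$. That of $b$ is at most $Ck\int b(k^2|w|^2+|\nabla w|^2)$.

By (2), $k^2\int b|w|^2\le\|f\|\|w\|$. Testing the equation with $b\bar w$ then gives
$$\int b|\nabla w|^2\le C\|f\|\|w\|+c_0\|w\|\|\nabla w\|.$$
For small $c_0$ we obtain $\|\nabla w\|+k\|w\|\le C\|f\|$. Now (2) gives $\|w^\infty\|\le C\|f\|/k$, and the bound for $U_{\tilde q}$ follows from (1) by duality. □

### 2.3 Stability in the mean over incident directions

In the next theorem, $q$ may be rough and resonant. We write $\|h\|^2_{\dot H^{-t}}=\int|\xi|^{-2t}|\hat h|^2\,d\xi$.

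**Theorem 2.1.** *Let $q\in L^\infty_Q$, let $\tilde q$ be as in* Proposition 2.2*, and put $\mathsf d=k^2Q\|q-\tilde q\|_{\dot H^{-1/2}}$. Then*
$$\|F_{\rm all}(q)-F_{\rm all}(\tilde q)\|\le C\mathsf d.\tag{6}$$
*Moreover, for each sufficiently small $\kappa>0$ there are closed subspaces $\mathcal G\subset L^2(\mathbb S)$ and $\mathcal E\subset L^2(D)$, of codimension at most $C\kappa^{-2}\mathsf d^2k^2$, such that*
$$\|U_qg-U_{\tilde q}g\|_{B_4}\le\frac{C\kappa}k\|g\|\quad(g\in\mathcal G),\qquad\|R_qf\|_{B_4}\le\frac Ck\|f\|\quad(f\in\mathcal E).\tag{7}$$

*Proof.* Let $X$ be the Hilbert space with norm $\|\mathsf m\hat h\|$, where
$$\mathsf m(\xi)=1+\frac{\big||\xi|^2-k^2\big|}{k^2Q}.$$
Fix $\zeta\in C_c^\infty(B_2)$ equal to $1$ on $D$. Since $k^2Q\ge k$, the interior estimate gives, for either medium,
$$\|\zeta u\|_X\le C\big(\|u\|_{B_4}+k^{-1}\|P_qu\|_{B_4}\big).\tag{8}$$
In particular, $\zeta R_{\tilde q}$ and $\zeta U_{\tilde q}$ map into $X$ with norm at most $C/k$.

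In bipolar coordinates,
$$(\mathsf m^{-2}*\mathsf m^{-2})(\xi)\le\frac{2\pi}{|\xi|}\Big(\int_0^\infty\frac{r\,dr}{\mathsf m(r)^2}\Big)^2\le\frac{2\pi k^4Q^2}{|\xi|}.$$
Regard multiplication by $W=k^2(q-\tilde q)$ as a map $X\to X^*$. Its Hilbert–Schmidt norm satisfies
$$\|W\|^2_{\rm HS}=C\int|\hat W|^2\,(\mathsf m^{-2}*\mathsf m^{-2})\le Ck^4\mathsf d^2.$$

Define $T:X\to L^2(B_4)$ by $Th=R_{\tilde q}(Wh)$. By symmetry, $T=(\zeta R_{\tilde q})^{\mathsf T}W$, so $\|T\|_{\rm HS}\le Ck\mathsf d$. Hence $\|Th\|\le\kappa\|h\|_X$ on a closed subspace $X_0$ of codimension at most $C\kappa^{-2}\mathsf d^2k^2$. Set
$$\mathcal G=\{g:\zeta U_qg\in X_0\},\qquad\mathcal E=\{f:\zeta R_qf\in X_0\}.$$
On $B_4$ we have $U_qg=U_{\tilde q}g+T(\zeta U_qg)$ and $R_qf=R_{\tilde q}f+T(\zeta R_qf)$. For small $\kappa$, (8) allows us to absorb the terms containing $T$. This proves (7).

By (1), $\mathcal F_q-\mathcal F_{\tilde q}$ equals $\frac1{4\pi}(\zeta U_{\tilde q})^{\mathsf T}W(\zeta U_q)$ followed by the antipodal map. By (7) and (8), its restriction to $\mathcal G$ has Hilbert–Schmidt norm at most $Ck^{-2}\|W\|_{\rm HS}\le C\mathsf d$. On $\mathcal G^\perp$ we use only the operator norm bound $8\pi/k$. It gives the Hilbert–Schmidt bound $8\pi k^{-1}(\dim\mathcal G^\perp)^{1/2}\le C\mathsf d$ for fixed $\kappa$. This proves (6). □

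We apply the theorem to local averages. Fix $0\le\rho\in C_c^\infty((-1,1)^3)$ whose integer translates sum to $1$. For $\lambda\ge1$, put $\rho_i(x)=\rho(\lambda x-i)$ and
$$\mathcal M_\lambda q=\sum_{\operatorname{supp}\rho_i\subset D}\lambda^3\Big(\int q\rho_i\Big)\rho_i.$$
This operator is symmetric, preserves $L^\infty_Q$, and has rank at most $C\lambda^3$. Furthermore,
$$|\nabla^j\mathcal M_\lambda q|\le C_j\lambda^jQ,\qquad\|q-\mathcal M_\lambda q\|^2_{\dot H^{-1/2}}\le CQ^2/\lambda.\tag{9}$$
To see the second bound, let $h\in C_c^\infty(\mathbb R^3)$. Poincaré's inequality in the interior and the trace inequality in a boundary layer of width $C/\lambda$ give
$$\|h-\mathcal M_\lambda h\|_{L^1(D)}\le C\lambda^{-1}\|h\|_{H^1(D)}\le C\lambda^{-1}\|\nabla h\|_{\mathbb R^3}.$$
By duality, $\|q-\mathcal M_\lambda q\|_{\dot H^{-1}}\le CQ/\lambda$. Interpolating with the $L^2$ bound $CQ$ gives (9).

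## 3 Neural operators for the scattering problem

### 3.1 Definition of neural operators

We use the architecture of [8] and identify $\mathbb C$ with $\mathbb R^2$.

**Definition 3.1.** *Let $\Sigma$ be $\mathbb S$ or $\mathbb S\times\mathbb S$. Let $\{\varphi_n\}$ and $\{\psi_n\}$ be real orthonormal bases of $L^2(D)$ and $L^2(\Sigma)$, with each $\varphi_n$ bounded, and let $\sigma:\mathbb R\to\mathbb R$ be continuous. A neural operator $G$ of depth $L$, widths $d_1,\dots,d_L$ and rank $N$ is given by $v^{(0)}=q$, $d_0=2$, and*
$$v^{(\ell+1)}(x)=\sigma\Big(W^{(\ell)}v^{(\ell)}(x)+\sum_{m,n\le N}C^{(\ell)}_{n,m}\langle\varphi_m,v^{(\ell)}\rangle\varphi_n(x)+\sum_{n\le N}c_n^{(\ell)}\varphi_n(x)\Big)\in\mathbb R^{d_{\ell+1}},$$
$$G(q)=\sum_{m,n\le N}C^{(L)}_{n,m}\langle\varphi_m,v^{(L)}\rangle\psi_n+\sum_{n\le N}c_n^{(L)}\psi_n.$$
*Its size is the total number of entries of the matrices $W^{(\ell)},C^{(\ell)}_{n,m}$ and the vectors $c_n^{(\ell)}$.*

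One evaluation of $G$ computes $n(G)=N(d_0+\dots+d_L)$ real integrals, and $n(G)\le\operatorname{size}(G)$. Our lower bound is a bound on $n(G)$.

### 3.2 Inputs with the same output

**Lemma 3.1.** *Let $M>2n(G)$, let $\mathbf a\mapsto q_{\mathbf a}$ be continuous from $[-1,1]^M$ to $L^\infty(D)$, and let $E\subset D$ be measurable. Then there is $\mathbf a$, with all but at most $2n(G)$ coordinates equal to $\pm1$, such that*
$$G(q_{\mathbf a})=G\big(1_{D\setminus E}\,q_{\mathbf a}+1_E\,q_{-\mathbf a}\big).$$

*Proof.* Put $n=n(G)$. Split each integral computed by $G$ into its parts over $E$ and $D\setminus E$. The resulting vector $I(\mathbf a)\in\mathbb R^{2n}$ is continuous in $\mathbf a$.

The $2n$-skeleton of the cube is $(2n-1)$-connected, and $\mathbf a\mapsto-\mathbf a$ acts freely on it. By the Borsuk–Ulam theorem for such complexes [18, Section 5.3], every continuous odd map from it to $\mathbb R^{2n}$ has a zero. Thus $I(\mathbf a)=I(-\mathbf a)$ at some point of the skeleton.

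For the mixed input, each hidden state agrees on $D\setminus E$ with that of $q_{\mathbf a}$, and on $E$ with that of $q_{-\mathbf a}$. Indeed, if this holds in one layer, the integrals in that layer agree for all three inputs, and the remaining operations are pointwise. In particular, the integrals in the output layer agree. □

## 4 Quantitative approximation theorems

### 4.1 ReQU activation function

For the upper bounds we take $\sigma(t)=\max\{0,t\}^2$. We let $\varphi_n$ be the Neumann eigenfunctions of $D$ and $\psi_n$ the Laplace eigenfunctions of $\Sigma$. Since $\varphi_1$ is constant, hidden states can store numbers. Since $t^2=\sigma(t)+\sigma(-t)$, one layer followed by a linear map can copy and multiply these numbers exactly.

### 4.2 Main results

For an integer $s\ge0$, consider the media that are smooth at the scale of the wavelength:
$$\mathcal S^s_Q=\{q\in L^\infty_Q\cap C_c^\infty(D):\ |\nabla^jq|\le Qk^j\text{ for }j\le s\}.$$

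**Theorem 4.1 (one incident wave).** *Let* Assumption 2.1 *hold.*

(a) *For each $\epsilon\in(0,1]$ there is a ReQU neural operator $G$ with $\sup_{q\in L^\infty_Q}\|F(q)-G(q)\|\le\epsilon$ and*
$$L(G)\le C\big(k^2Q^2+\log(k/\epsilon)\big),\qquad\operatorname{size}(G)\le(k/\epsilon)^Ce^{Ck^2Q^2}.$$

(b) *Every neural operator $G$ with $\sup_{q\in\mathcal S^s_Q}\|F(q)-G(q)\|\le1$ satisfies*
$$\operatorname{size}(G)\ge n(G)\ge k^{-C}e^{ck^2Q^2}.$$

**Theorem 4.2 (all incident waves).** *Let* Assumption 2.1 *hold, and let $Ck^4Q^5\le\epsilon^2\le1$. There is a ReQU neural operator $G$ with*
$$\sup_{q\in L^\infty_Q}\|F_{\rm all}(q)-G(q)\|\le\epsilon,\qquad L(G)\le C\log k,\qquad\operatorname{size}(G)\le k^C.$$

Since the classes $L^\infty_Q$ increase with $Q$, Theorem 4.1 gives the following statement without Assumption 2.1.

**Corollary 4.1.** *Fix $\epsilon\in(0,1]$, and let $Q(k)\in(0,1/2]$ be arbitrary. As $k\to\infty$, neural operators of size $k^{O(1)}$ can approximate $F$ on $L^\infty_{Q(k)}$ to accuracy $\epsilon$ if and only if $Q(k)=O(\sqrt{\log k}/k)$.*

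**Remark 4.1.** Under Assumption 2.1, a constant output has error at most $1.8$. Let $g$ be the reproducing kernel at $\theta_0$ of the spherical harmonics of degree at most $1.01k$. The Jacobi–Anger expansion gives $U_0g=e^{ik\theta_0\cdot x}+O(e^{-ck})$ on $D$. By Proposition 2.1, $F(q)=\mathcal F_qg+o(1)$ uniformly in $q$. Finally,
$$\Big\|\mathcal F_qg+\frac{2\pi}{ik}g\Big\|\le\frac{2\pi}k\|g\|=1.01\sqrt\pi+o(1).$$
Thus a neural operator smaller than the bound in (b) cannot even halve the worst-case error of a surrogate that ignores its input.

### 4.3 Proof of Theorems 4.1(a) and 4.2

**Lemma 4.1.** *Let $\mathcal M$ be the identity, or $\mathcal M_\lambda$ with $\lambda\le k$. Suppose that $K\ge1$ bounds the norm of $R_{\mathcal Mq}$ on $L^2(D)$ for all $q\in L^\infty_Q$, and put $Z=kK/\epsilon$. Then $F\circ\mathcal M$ and $F_{\rm all}\circ\mathcal M$ are approximated on $L^\infty_Q$ to accuracy $\epsilon$ by ReQU neural operators of depth $C\log Z$ and size $Z^C$.*

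*Proof.* Put $q'=\mathcal Mq$ and $e_\theta=e^{ik\theta\cdot x}$, and let $\mathcal K=k^2R_0$ act on $L^2(D)$. Then
$$u^\infty_{q'}(\hat x,\theta)=\frac{k^2}{4\pi}\int_De_{-\hat x}\,q'(I-\mathcal Kq')^{-1}e_\theta,\qquad(I-\mathcal Kq')^{-1}=I+k^2R_{q'}q'.$$
By Weyl's law, the projection $\Pi$ onto the first $N_0$ eigenfunctions satisfies
$$\|h-\Pi h\|\le CN_0^{-1/3}\|h\|_{H^1(D)}.\tag{10}$$
The operator $\mathcal K$ is symmetric and maps $L^2$ to $H^1$ with norm at most $k^C$. Take $N_0$ to be a sufficiently large power of $Z$. Replacing $\mathcal K$ by $\Pi\mathcal K\Pi$ and each plane wave by its projection then changes the far field by at most $\epsilon/3$. The result is
$$\frac{k^2}{4\pi}\,\mathbf e(-\hat x)^{\mathsf T}B(I-\mathbf KB)^{-1}\mathbf e(\theta),\qquad B_{mn}=\int_Dq\,\mathcal M(\varphi_m\varphi_n),$$
where $\mathbf K$ and $\mathbf e$ do not depend on $q$. The matrix $A=I-\mathbf KB$ and its inverse have norm at most $Z^C$.

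We have $\|\mathcal M(\varphi_m\varphi_n)\|_{H^1}\le Z^C$, and the entries of $\mathbf e$ are $Ck$-Lipschitz. Take the rank $N$ to be a larger power of $Z$. By (10), the first layer computes $B$ to within any prescribed negative power of $Z$. Likewise, the output basis represents the products of entries of $\mathbf e$ to this precision. These errors contribute at most $\epsilon/3$ and preserve the bounds on $A^{\pm1}$.

It remains to invert $A$, which we do by repeated squaring as in [14]. Let $\Lambda=Z^C$ bound $\|A^{\pm1}\|$, and put $Y=I-\Lambda^{-2}A^*A$. Then $0\le Y\le1-\Lambda^{-4}$, and
$$\Lambda^{-2}\prod_{j<J}(I+Y^{2^j})\,A^*=(I-Y^{2^J})A^{-1}.$$
Hence $J=C\log Z$ makes the remaining error at most $\epsilon/3$. Each matrix product takes one layer of width $CN_0^3$. □

Theorem 4.1(a) follows by taking $\mathcal M=I$ and using Proposition 2.1.

For Theorem 4.2, take $\lambda=C'k^4Q^4/\epsilon^2$ with $C'$ large. The hypothesis on $\epsilon$ makes $\lambda Q$ small, so Proposition 2.2 applies to $\mathcal M_\lambda q$. By (6) and (9),
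$$\|F_{\rm all}(q)-F_{\rm all}(\mathcal M_\lambda q)\|\le Ck^2Q^2\lambda^{-1/2}\le\epsilon/2.\tag{11}$$
Now apply Lemma 4.1 with $K=1$ and accuracy $\epsilon/2$, noting that $\epsilon\ge k^{-1/2}$. □

### 4.4 Proof of Theorem 4.1(b)

We may assume $k^2Q^2\ge C_*\log k$ with $C_*$ as large as needed, since otherwise the claim is trivial. Put $p=s+3$ and $m=p+3$.

**Step 1.** We construct a weak cavity whose trapped mode fills most of $D$.

**Lemma 4.2.** *There are real $q_0,v,\omega\in C_c^\infty(B_{0.98})$, with $q_0\in\mathcal S^s_{Q/2}$ and with all derivatives of order $j$ bounded by $C_jk^j$, such that*

(i) *$\|P_{q_0}v\|\le C\alpha$, where $\alpha=k^2e^{-c_1^2k^2Q^2}$ and $c_1>0$ is a constant;*

(ii) *$\operatorname{supp}\omega\subset\Omega:=\{|v|>c\}$;*

(iii) *$\|u\|_{B_{0.94}}\le2\|\omega u\|+Ce^{-ck}\|u\|_D$ whenever $P_{q_0}u=0$ in $D$.*

*Proof.* We work in the variable $y=kx$. Let $\nu=c_1Q$ and $\Phi(y)=\nu^2k^2\Theta(y/k)$, where $\Theta$ is smooth, vanishes on $B_{0.95}$, and equals $1$ outside $B_{0.96}$. Then $|\nabla^j\Phi|\le C_j\nu^2$ for $j\ge2$, and $|\nabla\Phi|^2\le C\nu^4k^2\le C\nu$. Set
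$$\mathcal P=e^\Phi(\Delta+1)e^{-\Phi}=\Delta+1-2\nabla\Phi\cdot\nabla+|\nabla\Phi|^2-\Delta\Phi.$$

For $i\in\mathbb Z^3$, choose successively unit vectors $e_i\perp\nabla\Phi(i/\nu)$ such that $|e_i\pm e_{i'}|\ge1/100$ whenever $|i-i'|_\infty=1$. This is possible because the 26 neighbours of $i$ exclude only part of a great circle. Take $\beta\in C_c^\infty((-1,1)^3;[0,1])$ equal to $1$ on $[-\frac12,\frac12]^3$, and put
$$S(y)=\sum_i\beta(\nu y-i)\cos(e_i\cdot y).$$
On the support of the $i$-th term, $|e_i\cdot\nabla\Phi|\le C\nu$. Hence $\|\mathcal PS\|_{C^j}\le C_j\nu$ for every $j$.

On each unit cube, $S$ is within $O(\nu)$ of a sum of at most eight cosine waves. Their directions are separated as above, their amplitudes lie in $[0,1]$, and one amplitude is $1$. Such sums form a compact family of nonzero analytic functions, whose zero sets have measure zero. Therefore the measure of $\{|S|<2\delta\}$ in every unit cube is as small as we wish, if the constant $\delta$ is small and $\nu\ll\delta$. By the Hölder and Sobolev inequalities on each cube, we can fix $\delta$ so that
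$$11\|h\|^2\le\|\nabla h\|^2+12\|h\|^2_{\{|S|\ge2\delta\}}\qquad(h\in H^1(\mathbb R^3)).$$

Let $\varrho\ge0$ be a fixed smooth function of $S$, equal to $0$ where $|S|\le\delta$ and to $12$ where $|S|\ge2\delta$. Then $-\Delta-1+\varrho$ is coercive. Testing with $e^{2\Psi}\bar h$ gives
$$\|e^\Psi h\|\le\|e^\Psi(\Delta+1-\varrho)h\|\qquad\text{for }h\in H^2\cap H^1_0(B_{2k}),\quad|\nabla\Psi|\le2.\tag{12}$$

Solve $(\mathcal P-\varrho)Z=-\mathcal PS$ in $B_{2k}$ with zero boundary values. Apply (12) with $h=e^{-\Phi}Z$ and $\Psi=\Phi-|y-y_0|$. This bounds the $L^2$ norm of $Z$ on every unit ball by $C\nu$. By interior regularity, $\|Z\|_{C^j(B_k)}\le C_j\nu$.

Since $|S|\ge\delta$ on $\operatorname{supp}\varrho$, the function $V=-\varrho Z/(S+Z)$ is smooth and real on $B_k$. It satisfies
$$\|V\|_{C^j}\le C_j\nu,\qquad|V|\le\varrho,\qquad(\Delta+1+V)\big(e^{-\Phi}(S+Z)\big)=0.$$
Return to the variable $x$. Let $v$ be $e^{-\Phi}(S+Z)$, cut off between the radii $0.96$ and $0.97$. Let $q_0$ be $V$, cut off between $0.97$ and $0.98$. Then (i) holds, and $q_0\in\mathcal S^s_{Q/2}$ if $c_1$ is small.

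Finally, let $\omega=\zeta\varrho$, where $\zeta\in C_c^\infty(B_{0.95})$ equals $1$ on $B_{0.945}$. Since $\Phi=0$ on its support, (ii) holds. For (iii), apply (12) to $\zeta u$ with $\Psi=-\operatorname{dist}(y,B_{0.94k})$, and use $|V+\varrho|\le2\varrho$. □

**Step 2.** We show that most waves that hit $D$ reach the interior of the cavity. We begin with slowly varying media.

**Lemma 4.3.** *Let $\tilde q\in L_Q^\infty\cap C_c^\infty(D)$ be real, with $|\tilde q|+|\nabla\tilde q|+k^{-1}|\nabla^2\tilde q|\le\kappa_1$ for a sufficiently small constant $\kappa_1$. If $g$ has spherical harmonic degree at most $0.9k$, then $\|U_{\tilde q}g\|_{B_{0.94}}\ge c\|g\|/k$.*

*Proof.* Let $\mathcal L=-\Delta_{\mathbb S}$ act in the angular variable. It commutes with $\Delta$ and $U_0$, and preserves the radiation condition. Hence
$$\mathcal LU_{\tilde q}-U_{\tilde q}\mathcal L=k^2R_{\tilde q}[\mathcal L,\tilde q]U_{\tilde q}.$$
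By Proposition 2.2, this operator has norm at most $C\kappa_1k$ as a map into $L^2(B_4)$.

Let $\Pi_-$ project onto degrees at most $0.9k$, and $\Pi_+$ onto the part of the spectrum of $\mathcal L$ above $(0.91k)^2$. For $Y=\Pi_+U_{\tilde q}\Pi_-$ we get
$$(0.91k)^2\|Y\|\le\|\mathcal LY\|\le0.82k^2\|Y\|+C\kappa_1k.$$
Thus $\|\mathcal LY\|\le C\kappa_1k$. Put $y(r)=r(U_{\tilde q}g)(r\,\cdot)\in L^2(\mathbb S)$ and $e(r)=\langle\mathcal L\Pi_+y,y\rangle$. It follows that
$$\int_0^4e(r)\,dr\le C\kappa_1^2\|g\|^2.$$

Define
$$H=\|y'\|^2+k^2\|y\|^2,\qquad E=H+k^2\langle\tilde qy,y\rangle-r^{-2}\langle\mathcal Ly,y\rangle.$$
The equation gives $E'=2r^{-3}\langle\mathcal Ly,y\rangle+k^2\langle(\partial_r\tilde q)y,y\rangle$. Since $\langle\mathcal Ly,y\rangle\le(0.91k)^2\|y\|^2+e$, we have
$$cH-2e\le E\le2H,\qquad E'\le CE+C'e\qquad\text{on }[0.92,4].\tag{13}$$

For $r\ge3$ the modes decouple. The contribution $E_j$ of a mode of degree at most $0.9k$ satisfies $E_j'\le Cr^{-3}E_j$. By (4), its limit at infinity is at least $8\pi^2|g_j|^2$. Therefore $H\ge c\|g\|^2$ on $[3,4]$.

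Apply Gronwall's inequality to (13), from $r\in[0.92,0.93]$ to $r'\in[3,4]$, and integrate in $r'$. This gives
$$c\|g\|^2\le CH(r)+C\kappa_1^2\|g\|^2.$$
For small $\kappa_1$, integration in $r$ and the interior estimate finish the proof. □

**Step 3.** A dimension count now gives a real source inside the cavity that radiates a beam and produces a field of only polynomial size.

**Lemma 4.4.** *After a rotation of $q_0,v,\omega$, there is a real $f\in C_c^\infty(\Omega)$ such that $w=R_{q_0}f$ satisfies, for a constant $b$,*
$$\|w^\infty\|=1,\qquad|w^\infty(-\theta_0)|^2\ge\frac{3k^2}{32\pi},\qquad\|f\|_{C^m}+\|w\|_{C^m(\overline D)}\le k^b.$$

*Proof.* Let $\tilde q=\mathcal M_\lambda q_0$ with $\lambda=c_2/Q$, where $c_2$ is small enough for Lemma 4.3 to apply. Use Theorem 2.1 with a small constant $\kappa$. By (9), $\mathsf d^2\le Ck^4Q^5$. We fix $c_*$ so that $\mathcal G$ and $\mathcal E$ have codimension at most $0.02k^2$.

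The elements of $\mathcal G$ of degree at most $0.9k$ form a space of dimension at least $0.79k^2$. On this space, (7), Lemma 4.3 and Lemma 4.2(iii) give
$$\|\omega U_{q_0}g\|\ge c\|g\|/k,\qquad\|U_{q_0}g\|_{B_4}\le C\|g\|/k.$$
For such $g$, put $f=\omega^2\,\overline{U_{q_0}g}$. Elliptic regularity gives $\|f\|_{H^{m+2}}\le k^C\|g\|$. By (1),
$$\|\omega U_{q_0}g\|^2=\int f\,U_{q_0}g\le4\pi\|(R_{q_0}f)^\infty\|\,\|g\|.$$
Consequently, for a suitable $C$, the Hermitian form
$$\|(R_{q_0}f)^\infty\|^2-k^{-C}\|f\|^2_{H^{m+2}}\tag{14}$$
is positive definite on a complex subspace of $C_c^\infty(\Omega)$ of dimension at least $0.79k^2$.

Since $q_0$ is real, (2) and the symmetry of $R_{q_0}$ show that (14) is invariant under $f\mapsto\bar f$. It is therefore the complexification of a real form with the same positive index. Intersecting with $\mathcal E$, we obtain a real space of real functions in $\mathcal E$, of dimension $J\ge\frac34k^2$, on which (14) is positive definite.

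Choose a basis $f_1,\dots,f_J$ that is orthonormal for the norm $\|(R_{q_0}f)^\infty\|$. At some $\hat x\in\mathbb S$,
$$\sum_j|(R_{q_0}f_j)^\infty(\hat x)|^2\ge\frac J{4\pi}.$$
Either the real or the imaginary parts contribute at least half of this sum. Hence some real unit combination $f$ has $|(R_{q_0}f)^\infty(\hat x)|^2\ge J/(8\pi)$. Rotate $\hat x$ to $-\theta_0$. The $C^m$ bounds follow from (14), (7) and elliptic regularity. □

**Step 4.** We use $f$ to couple the trapped mode to the beam. Fix $\chi\in C_c^\infty(B_{0.99};[0,1])$ equal to $1$ on $B_{0.98}$. Put
$$\gamma=k\sqrt\alpha,\qquad h=\frac{\gamma f}{v+\gamma\operatorname{Re}w},\qquad q(z)=q_0+k^{-2}(h+z\chi^2).$$
By taking $C_*$ large, we make $\alpha$ smaller than any prescribed negative power of $k$. Since $|v|>c$ on $\operatorname{supp}f$, the function $h$ is then real and smooth, with $|h|\le C\gamma k^b$ and $\|h\|_{C^m}\le k^C\gamma$.

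For $|z|\le1$ and $\operatorname{Im}z\ge\alpha$, we claim that
$$\|u^\infty_{q(z)}(\cdot,\theta)\|\le C,\qquad\|\chi u_{q(z)}(\cdot,\theta)\|\le C\sqrt{k/\operatorname{Im}z}\qquad(\theta\in\mathbb S).\tag{15}$$
Indeed, in $u^\infty=\frac{k^2}{4\pi}\int e^{-ik\hat x\cdot y}q(z)u$, replace the exponential by its Taylor polynomial of degree $\lceil10k\rceil$. The error in the exponential is at most $e^{-10k}$. A spherical polynomial of this degree has supremum at most $Ck$ times its $L^2$ norm. Thus (3) gives
$$k\|u^\infty\|^2+\operatorname{Im}z\,\|\chi u\|^2\le Ck\|u^\infty\|+e^{-k}\|\chi u\|.$$
Since $\alpha\ge e^{-k}$, (15) follows.

**Lemma 4.5.** *There is a real $t$ with $0<|t|\le k^C\alpha$ such that*
$$\|F(q(t+i\alpha))-F(q(i\alpha))\|\ge2.1.$$

*Proof.* Define $g$ by $-\frac{2\pi}{ik}g(-\hat x)=\frac12\overline{w^\infty(\hat x)}$, so that $\|g\|=k/(4\pi)$. By reciprocity,
$$A(z):=(\mathcal F_{q(z)}g)(-\theta_0)=\int_{\mathbb S}F(q(z))(-\theta)\,g(\theta)\,d\theta.\tag{16}$$
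This function is holomorphic, and $|A|\le Ck$ in the range of (15).

Consider
$$u_+=\gamma^{-1}v+\tfrac12(\bar w+w),\qquad u_-=\tfrac12(\bar w-w).$$
By (4), the function $u_\pm-U_0g$ is radiating, with far-field pattern $\pm\frac12w^\infty-\frac{2\pi}{ik}g$. Hence $U_{q(z)}g=u_\pm-R_{q(z)}P_{q(z)}u_\pm$, and (1) gives
$$A(z)=\pm\tfrac12w^\infty(-\theta_0)-\frac{2\pi}{ik}g(-\theta_0)-\frac1{4\pi}\int u_{q(z)}(\cdot,\theta_0)\,P_{q(z)}u_\pm.\tag{17}$$
We have $P_{q_0}w=P_{q_0}\bar w=f$, and $hu_+=f$ by the definition of $h$. Therefore
$$P_{q(z)}u_+=\gamma^{-1}P_{q_0}v-z\chi^2u_+,\qquad P_{q(z)}u_-=-(h+z\chi^2)u_-.$$

Use (17) with the upper sign at $z=i\alpha$. By (15), the integral is at most $C\sqrt{k/\alpha}\cdot\alpha/\gamma=Ck^{-1/2}$.

Use it with the lower sign at $z=i\alpha'$, where $\alpha'=k^{4b+4}\alpha$. The integral is at most $C\sqrt{k/\alpha'}\,(\gamma k^{2b}+\alpha'k^b)\le Ck^{-1/2}$. Subtracting,
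$$|A(i\alpha')-A(i\alpha)|\ge|w^\infty(-\theta_0)|-1.$$

The function $|A(z)-A(i\alpha)|$ is subharmonic and at most $Ck$ on the rectangle $|\operatorname{Re}z|\le k\alpha'$, $\alpha\le\operatorname{Im}z\le k\alpha'$. Seen from $i\alpha'$, the three sides other than the bottom have harmonic measure $O(1/k)$. So some point $t+i\alpha$ of the bottom side satisfies
$$|A(t+i\alpha)-A(i\alpha)|\ge|w^\infty(-\theta_0)|-C.$$
By (16) and Lemma 4.4, the two far-field patterns differ in norm by at least $\sqrt{3\pi/2}-C/k>2.1$. □

**Step 5.** We realize the shift $t$ by two microstructures. Let $\mathcal A=\{1/8<|x|<1/4\}$. Choose real $\Gamma_1,\Gamma_2\in C_c^\infty(B_{1/2})$, orthogonal to all polynomials of degree less than $p$, such that
$$\Gamma_1=\frac1{4\pi|x|}\ \text{ on }\mathcal A,\qquad\Gamma_2=1\ \text{ on }B_{1/8},\qquad\Gamma_2=0\ \text{ outside }B_{1/4}.$$
The moment conditions can be met by modifying $\Gamma_1$ outside $\overline{B_{1/4}}$ and $\Gamma_2$ inside $\mathcal A$. Note that $\Delta\Gamma_1=0$ on $\mathcal A$ and $\Delta\Gamma_2=0$ off $\mathcal A$. Nevertheless, Green's formula gives $\int\nabla\Gamma_1\cdot\nabla\Gamma_2=1$.

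Define $\eta$ by $4\eta^{2p-2}=|t|$. Then
$$\eta\le k^Ce^{-ck^2Q^2},\qquad\eta^{2p-2}\le k^C\alpha.\tag{18}$$
Put $\delta_\pm=\eta^{2p-2}\|\nabla(\Gamma_1\pm\Gamma_2)\|^2$ and $z_0=\min\{0,t\}-\delta_-+i\alpha$. Since $\delta_+-\delta_-=|t|$,
$$\{z_0+\delta_-,\,z_0+\delta_+\}=\{i\alpha,\,t+i\alpha\}.\tag{19}$$

Let $x_1,\dots,x_M$ be the points of $\eta\mathbb Z^3\cap D$. For $\mathbf a\in[-1,1]^M$, set
$$\phi^\pm_{\mathbf a}(x)=\eta^p\sum_ja_j\chi(x_j)(\Gamma_1\pm\Gamma_2)\Big(\frac{x-x_j}\eta\Big),\qquad q^\pm_{\mathbf a}=q(z_0)-k^{-2}\Delta\phi^\pm_{\mathbf a}.$$
Since $\|\Delta\phi^\pm_{\mathbf a}\|_{C^s}\le C\eta$, all these media belong to $\mathcal S^s_Q$ when $C_*$ is large.

**Lemma 4.6.** *If all but at most $1/\eta$ coordinates of $\mathbf a$ equal $\pm1$, then*
$$\|F(q^\pm_{\mathbf a})-F(q(z_0+\delta_\pm))\|\le k^C\eta.$$

*Proof.* Fix the sign, and write $\phi=\phi^\pm_{\mathbf a}$, $\delta=\delta_\pm$ and $q=q(z_0+\delta)$. Let $e^\phi u$ be the total field of $q^\pm_{\mathbf a}$ for the direction $\theta_0$. With $n_0=1+q(z_0)$, it satisfies
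$$\nabla\cdot(e^{2\phi}\nabla u)+e^{2\phi}\big(k^2n_0+|\nabla\phi|^2\big)u=0.$$
Equivalently, $P_qu=\mathcal Bu$, where
$$\langle\mathcal Bu_1,u_2\rangle=\int(e^{2\phi}-1)(k^2n_0u_1u_2-\nabla u_1\cdot\nabla u_2)+\int(e^{2\phi}|\nabla\phi|^2-\delta\chi^2)u_1u_2.$$
Hence
$$u=u_q(\cdot,\theta_0)+R_q\mathcal Bu,\qquad\big(F(q^\pm_{\mathbf a})-F(q)\big)(\hat x)=\frac1{4\pi}\langle\mathcal Bu,u_q(\cdot,-\hat x)\rangle.\tag{20}$$

With Sobolev norms taken over $B_2$, we have
$$|\langle\mathcal Bu_1,u_2\rangle|\le k^C\min\big\{\eta^p\|u_1\|_{H^1}\|u_2\|_{H^1},\ \eta^{2p-1}\|u_1\|_{H^m}\|u_2\|_{H^m}\big\}.\tag{21}$$
The first bound follows from $|\phi|+|\nabla\phi|^2+\delta\le C\eta^p$. For the second, use $H^m\subset C^{p+1}$ and $e^{2\phi}-1=2\phi+O(\eta^{2p})$, together with
$$\Big|\int\phi\,\Xi\Big|\le C\eta^{2p}\|\Xi\|_{C^p},\qquad\Big|\int(|\nabla\phi|^2-\delta\chi^2)\,\Xi\Big|\le C\eta^{2p-1}\|\Xi\|_{C^1}.$$
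The former follows from the vanishing moments and Taylor's formula. The latter holds because $|\nabla\phi|^2$ has mean $\delta a_j^2\chi(x_j)^2$ on the cube of side $\eta$ centred at $x_j$, and the cubes with $|a_j|<1$ have total volume at most $\eta^2$.

Introduce the norm
$$\|u\|_*=\inf\{\|u'\|_{H^1}+\eta^{p-1}\|u''\|_{H^m}:\ u=u'+u''\}.$$
Then (21) gives
$$|\langle\mathcal Bu_1,u_2\rangle|\le k^C\eta\,\|u_1\|_*\|u_2\|_*.\tag{22}$$

Although $R_q$ may be exponentially large, its large part is smoothing. With $V=k^2q$, the resolvent identity gives
$$R_q=\sum_{j=0}^{2m-1}(R_0V)^jR_0+(R_0V)^mR_q(VR_0)^m.$$
Between cutoffs, $R_0$ gains two derivatives with norm at most $k^C$. Also $\|V\|_{C^m}\le k^C$ and $|V|\le k^2\chi$. By (2), $\chi R_q\chi$ has norm at most $1/\alpha$ on $L^2$. Thus, for sources supported in $D$, the sum maps $H^{-1}$ to $H^1$ with norm at most $k^C$. The last term maps $H^{-m}$ to $H^m$ with norm at most $k^C/\alpha$.

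By (22),
$$\|\mathcal Bu\|_{H^{-1}}\le k^C\eta\|u\|_*,\qquad\|\mathcal Bu\|_{H^{-m}}\le k^C\eta^p\|u\|_*.$$
Using (18), we conclude that $\|R_q\mathcal Bu\|_*\le k^C\eta\|u\|_*\le\frac12\|u\|_*$.

Finally, (15) and iteration of $u_q=e^{ik\theta\cdot x}+R_0Vu_q$ give $\|u_q(\cdot,\theta)\|_{H^m}\le k^C\alpha^{-1/2}$ for every $\theta$. By (18), $\|u_q(\cdot,\theta)\|_*\le k^C$. The first identity in (20) now gives $\|u\|_*\le k^C$. The second, together with (22), proves the lemma. □

**Step 6.** Suppose that $2n(G)\le1/\eta$. Since $M\ge c\eta^{-3}$, Lemma 3.1 applies to the family $q^+_{\mathbf a}$ and the set $E=D\cap\bigcup_j(x_j+\eta\mathcal A)$. By the support properties of $\Delta\Gamma_1$ and $\Delta\Gamma_2$, the mixed input is exactly $q^-_{\mathbf a}$. We obtain $\mathbf a$ as in Lemma 4.6 with
$$G(q^+_{\mathbf a})=G(q^-_{\mathbf a}).$$
On the other hand, Lemmas 4.5 and 4.6 and (19) give
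$$\|F(q^+_{\mathbf a})-F(q^-_{\mathbf a})\|\ge2.1-2k^C\eta>2.$$
So the error of $G$ exceeds $1$ at one of these two media, contrary to the hypothesis. Therefore $n(G)>1/(2\eta)$, and (18) completes the proof. □

## 5 Application to the inverse scattering problem

The ensemble Kalman inversion in [8] fits data in $L^2(\mathbb S\times\mathbb S)$, and its iterates stay in the linear span of the initial ensemble. It needs an accurate surrogate, and a span containing a medium that fits the data. Both are available well beyond the threshold of Corollary 4.1.

**Corollary 5.1.** *Let $\epsilon$ and $G$ be as in* Theorem 4.2*. There is a linear space $\mathcal V$ of dimension at most $C(kQ)^{12}\epsilon^{-6}$ with the following property. If $q\in L^\infty_Q$ and $\|y-F_{\rm all}(q)\|\le\epsilon$, then*
$$\inf_{q'\in\mathcal V\cap L^\infty_Q}\|y-G(q')\|\le\tfrac52\epsilon.$$
*Conversely, every $q'\in L^\infty_Q$ with $\|y-G(q')\|\le3\epsilon$ satisfies $\|y-F_{\rm all}(q')\|\le4\epsilon$.*

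*Proof.* Let $\mathcal V$ be the range of the operator $\mathcal M_\lambda$ in (11), and take $q'=\mathcal M_\lambda q$. Both claims follow from the triangle inequality. □

For example, let $kQ=\log k$ and fix $\epsilon$. A surrogate of polynomial size and a span of polylogarithmic dimension then suffice to fit the data of every medium in $L^\infty_Q$. Yet no surrogate of polynomial size is uniformly accurate for a single prescribed incident direction. We make no claim about the convergence of the ensemble iteration itself.

Estimate (11) also limits the resolution. Two media with the same local averages at scale $\lambda^{-1}\asymp\epsilon^2/(kQ)^4$ produce data within $\epsilon$ of each other, whatever resonances they support.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27:384–392, 1980.

[2] D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*, 4th edition. Springer, 2019.

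[3] M. V. de Hoop, D. Z. Huang, E. Qian, and A. M. Stuart. The cost-accuracy trade-off in operator learning with neural networks. arXiv:2203.13181, 2022.

[4] C. Dove and L. Waller. Inductively scalable, single-step neural surrogates for wave-scattering inverse problems. arXiv:2608.17344, 2026.

[5] A. Drouot. Scattering resonances for highly oscillatory potentials. *Ann. Sci. Éc. Norm. Supér.*, 51, 2018.

[6] S. Fan, W. Suh, and J. D. Joannopoulos. Temporal coupled-mode theory for the Fano resonance in optical resonators. *J. Opt. Soc. Am. A*, 20:569–572, 2003.

[7] R. L. Frank and P. Ivanisvili. Preprint on counterexamples to the Landis conjecture, 2026. See the account in B. Davey, arXiv:2609.21048.

[8] T. Furuya and J.-N. Wang. Quantitative approximation theorems for scattering neural operators. Preprint.

[9] I. G. Graham, O. R. Pembery, and E. A. Spence. The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances. *J. Differential Equations*, 266:2869–2923, 2019.

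[10] B. Haberman and D. Tataru. Uniqueness in Calderón's problem with Lipschitz conductivities. *Duke Math. J.*, 162, 2013.

[11] F. Henríquez and C. Schwab. Deep ReLU neural network emulation in high-frequency acoustic scattering. arXiv:2405.12624, 2024.

[12] F. Klopp and M. Vogel. Semiclassical resolvent estimates for bounded potentials. *Pure Appl. Anal.*, 1:1–25, 2019.

[13] P.-Y. Kow, A. Aspri, E. Francini, and J.-N. Wang. Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map. arXiv:2610.35404, 2026.

[14] G. Kutyniok, P. Petersen, M. Raslan, and R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. *Constr. Approx.*, 55:73–125, 2022.

[15] D. Lafontaine, E. A. Spence, and J. Wunsch. For most frequencies, strong trapping has a weak effect in frequency-domain scattering. *Comm. Pure Appl. Math.*, 74:2025–2063, 2021.

[16] S. Lanthaler. Operator learning with PCA-Net: upper and lower complexity bounds. *J. Mach. Learn. Res.*, 24(318):1–67, 2023.

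[17] S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

[18] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[19] V. Z. Meshkov. On the possible rate of decay at infinity of solutions of second order partial differential equations. *Math. USSR-Sb.*, 72:343–361, 1992.

[20] C. S. Morawetz and D. Ludwig. An inequality for the reduced wave operator and the justification of geometrical optics. *Comm. Pure Appl. Math.*, 21:187–203, 1968.

[21] B. Osting and M. I. Weinstein. Long-lived scattering resonances and Bragg structures. *SIAM J. Appl. Math.*, 73:827–852, 2013.

[22] H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384, 2026.

[23] J. C. Schotland, A. Titi, and J.-N. Wang. Inverse Born series based neural operators. arXiv:2608.18262, 2026.

[24] J. Shapiro. Semiclassical resolvent bound for compactly supported $L^\infty$ potentials. *J. Spectr. Theory*, 10:651–672, 2020.

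[25] A. C.-C. Yao. Some complexity questions related to distributive computing. In *Proc. 11th ACM Symposium on Theory of Computing*, pages 209–213, 1979.
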